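# A Dimension That Characterizes Coreset Size for Every Loss and Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-sample is a small weighted subset of the input whose loss approximates that of the whole input. Maalouf, Jubran, Tukan and Feldman proposed to measure its error by an arbitrary norm over the queries. They gave an upper bound for the Euclidean norm and left other norms open.

We determine the optimal size for every loss and every norm, up to universal constants. Let $D$ be the largest number of points such that any two disjoint groups of their loss vectors have convex hulls more than $2\varepsilon$ apart. Then error $(2-\delta)\varepsilon$ requires $\Omega_\delta(D)$ points, and error $(2+\delta)\varepsilon$ is attained with $O_\delta(D)$ points by one algorithm that only samples and solves convex programs. A similar dimension characterizes multiplicative coresets for every nonnegative loss, up to an iterated logarithm.

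It follows that no sketch made of bits or of continuous measurements beats weighted subsets by more than these factors. It also follows that the $\log n$ loss of merge-and-reduce is never needed offline. As an example, we show that the optimal size of a $k$-SVD coreset for the average query is $\Theta(\min\{k/\varepsilon,\;k^2+\sqrt k/\varepsilon\})$.

## 1 Introduction

Let $P=\{1,\dots,n\}$ be a set of *points*, $X$ a finite set of *queries*, and $f:P\times X\to\mathbb R$ a *loss function*. Point $i$ has a *loss vector* $q_i=(f(i,x))_{x\in X}$. For $y\in\mathbb R^n$ we write $Qy=\sum_i y_iq_i$. An input is a weight vector $w\ge0$, so $Qw$ lists its total loss for every query.

**$\varepsilon$-Sample.** Fix a norm $\|\cdot\|$ on $\mathbb R^X$ and a distribution $w$. An *$\varepsilon$-sample* of $w$ is a distribution $u$, supported inside the support of $w$, with $\|Qw-Qu\|\le\varepsilon$. Its size is its number of nonzero entries. The classical choice is the $\ell_\infty$ norm, which measures the worst query. Maalouf et al. [MJTF20] proposed other norms, which measure an average query. For the Euclidean norm they computed $\varepsilon$-samples of size $O(\sigma^2/\varepsilon^2)$, where $\sigma^2$ is the variance of the loss vectors.

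**Coreset.** Suppose $f\ge0$. An *$\varepsilon$-coreset* of $w\geq0$ is a vector $u\ge0$, supported inside the support of $w$, with $|Qw-Qu|\le\varepsilon\,Qw$ in every coordinate.

**Sampling.** Most general bounds analyze a random sample. They use the VC or fat-shattering dimension [KS94, ABCH97], the type of the norm [Pis81], or the total sensitivity [LS10, FL11]. These bounds can be far from optimal. For intervals on a line, a random sample needs about $1/\varepsilon^2$ points, while $O(1/\varepsilon)$ well-chosen points suffice.

**Halving.** Better bounds come from repeatedly discarding half of the points by a coloring of low discrepancy [MWW93]. Karnin and Liberty [KL19] proposed this discrepancy as the complexity measure for coresets. Reis and Rothvoss [RR22] gave the reduction for general norms, and Dadush et al. [DNTT18] showed that a volume bound is tight for partial colorings. This approach adds up the errors of about $\log n$ rounds. It is sharp when those errors form a geometric series, and it can lose a factor of $\log n$ otherwise. For losses with values in $\{0,1\}$, Brakensiek and Guruswami [BG25] characterized coreset size up to a factor of $\mathrm{polylog}(n)/\varepsilon^2$.

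## 2 Problem Statement: The Optimal Size of a Summary

Let $\operatorname{size}(\varepsilon)$ be the least $m$ such that every distribution on $P$ has an $\varepsilon$-sample of size at most $m$. Let $\operatorname{csize}(\varepsilon)$ be the least $m$ such that every $w\ge0$ has an $\varepsilon$-coreset of size at most $m$. Weights may vanish, so both definitions range over all weighted subsets of $P$. These are the quantities that a worst-case coreset theorem bounds.

**Is there a dimension that determines these sizes, for every loss and norm, as the VC dimension does for random samples? Can one algorithm attain them?**

## 3 Our contribution

We answer both questions with the dimensions $\dim(\varepsilon)$ and $\operatorname{rdim}(\varepsilon)$ of Section 4. The implied constants are universal.

(i) For every loss and norm,
$$\operatorname{size}(\varepsilon)>\tfrac12\dim(\varepsilon)\qquad\text{and}\qquad \operatorname{size}(3\varepsilon)=O(\dim(\varepsilon)).$$
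The ratio $3$ between the errors can be brought arbitrarily close to $1$, at the cost of a constant factor in size. The construction solves $O(\log n)$ convex programs in expectation; see Theorem 5.2.

(ii) For every nonnegative loss, with $D=\operatorname{rdim}(\varepsilon)$, an $(\varepsilon/2)$-coreset may need $D/2$ points. Conversely, $O(D)$ points give error $O(\varepsilon\log^*D)$, and $O(D\log\log D)$ points give error $O(\varepsilon)$; see Theorem 6.1.

These bounds use the dimension at one value of $\varepsilon$. They do not depend on $n$, on $|X|$, or on the magnitude of the losses.

**Applications.**

(i) To show that all inputs have summaries of size about $m$, it suffices to halve inputs of $2m$ points; see Corollary 7.1.

(ii) Any sketch of $m$ bits, or of $m$ continuous measurements, yields a sample of $O(m)$ points with comparable error. Thus lower bounds for subsets are also lower bounds for these data structures; see Corollary 7.2.

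(iii) We find the optimal size of $k$-SVD coresets for the average query; see Theorem 7.3 and Table 1.

**Table 1: Subset coresets for $k$-SVD.**

| Error | Size | Citation |
|---|---|---|
| worst query | $O(k^2/\varepsilon^2)$ | [MJTF20] |
| worst query | $O(k/\varepsilon^2)$ | [CEM+15] |
| average query | $\Theta(\min\{k/\varepsilon,\ k^2+\sqrt k/\varepsilon\})$ | Theorem 7.3 |

## 4 Preliminaries

**Notations.** We write $\|y\|_0$ for the number of nonzero entries of $y$, and $y|_S$ for $y$ with its entries outside $S$ set to zero. We put $y(S)=\sum_{i\in S}y_i$. The dual norm is $\|\cdot\|_*$. Logarithms have base $2$.

**Definition 4.1 (dimension).** A set $I\subseteq P$ is *$\varepsilon$-independent* if
$$\|Qy\|>\varepsilon\|y\|_1$$
for every nonzero $y$ supported on $I$ with $\sum_iy_i=0$. The largest size of such a set is $\dim(\varepsilon)$.

Equivalently, any two disjoint subsets of $\{q_i:i\in I\}$ have convex hulls more than $2\varepsilon$ apart. Single points are independent, and so are subsets of independent sets.

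For $\varepsilon=0$ this is affine independence, the parameter of Carathéodory's theorem. For vectors in the Euclidean unit ball, pairing the points and choosing random signs gives $\dim(\varepsilon)\le 2/\varepsilon^2+1$, the order of Maurey's bound [Pis81].

By duality, $\dim(\varepsilon)$ is a fat-shattering dimension of affine functionals; compare [MS04]. For the $\ell_\infty$ norm, the relevant class is the *symmetric convex hull* of the functions $f(\cdot,x)$, with constants added.

**Definition 4.2 (relative dimension).** Let $f\ge0$. A nonempty set $I\subseteq P$ is *relatively $\varepsilon$-independent* if there are weights $v_i>0$, $i\in I$, such that for every nonzero $y\in\mathbb R^I$ some query $x$ satisfies
$$\Big|\sum_{i\in I}y_iv_if(i,x)\Big|>\varepsilon\,\frac{\|y\|_1}{|I|}\sum_{i\in I}v_if(i,x).$$
The largest size of such a set is $\operatorname{rdim}(\varepsilon)$, taken to be $0$ if there is none.

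Multiplying the losses of a point or of a query by a positive number does not change $\operatorname{rdim}$. Deleting points or queries does not increase it.

## 5 $\varepsilon$-Sample Construction for Every Norm

Fix $D\ge\dim(\varepsilon)$ and $\eta>2\varepsilon$. Put $m(\delta)=\lceil CD\delta^{-1}\log^2(2/\delta)\rceil$ for a sufficiently large universal constant $C$. Algorithm 1 draws a random set $S$ and moves weight onto it. Each unit of weight left outside $S$ pays a penalty $\eta$.

> **Algorithm 1:** $\mathrm{Shrink}(w,\delta)$
>
> **Input:** A nonzero vector $w\ge0$ and $\delta\in(0,1)$.
> **Output:** A pair $(u,S)$ that satisfies Lemma 5.1.
>
> 1. Let $\rho$ be the average of $w/\|w\|_1$ and the uniform distribution on the support of $w$.
> 2. Let $S$ be the set obtained by $m(\delta)$ independent draws from $\rho$.
> 3. Let $u$ minimize $\|Qw-Qu\|+\eta\,u(P\setminus S)$, subject to $u\ge0$, $\|u\|_1=\|w\|_1$, and $u_i\le w_i$ for $i\notin S$.
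> 4. Let $L=\{i\notin S:u_i>0\}$. If $\rho(L)>\delta/2$, go to Line 2.
> 5. Return $(u,S)$.

**Lemma 5.1.** Each attempt of Algorithm 1 succeeds with probability at least $0.9$. The output $u$ is supported inside the support of $w$, has the same total weight, and satisfies
$$\|Qw-Qu\|\le\eta\|w\|_1,\qquad u(L)\le\delta\|w\|_1,\qquad |L|\le\delta\|w\|_0 .$$

The reason is that optimality in Line 3 provides a functional that separates $L$ from $S$ with gap $\eta$. A random sample much larger than the dimension cannot be separated in this way from a large set. Optimizing a random objective to obtain a sparse solution resembles the partial coloring algorithm of [ES18].

Iterating Algorithm 1 on its whole output would accumulate errors. Algorithm 2 instead recurses only on the leftover weight, and shrinks again on the way back. Operations at depth $j$ then involve at most a $4^{-j}$ fraction of the weight, so their errors are summable.

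> **Algorithm 2:** $\mathrm{Summarize}(w)$
>
> **Input:** A vector $w\ge0$.
> **Output:** A vector with at most $2m(1/4)$ nonzero entries.
>
> 1. If $\|w\|_0\le2m(1/4)$, return $w$.
> 2. $(u,S):=\mathrm{Shrink}(w,1/4)$.
> 3. $v:=u|_S+\mathrm{Summarize}(u|_{P\setminus S})$.
> 4. Return the weight vector computed by $\mathrm{Shrink}(v,1/4)$.

**Theorem 5.2 (optimal size for every norm).** For every loss, every norm, every $\varepsilon>0$ and every $\delta\in(0,1]$:

(i) $\operatorname{size}((2-\delta)\varepsilon)>\frac\delta2\dim(\varepsilon)$.

(ii) $\operatorname{size}((2+\delta)\varepsilon)=O\big(\delta^{-1}\log^2(2/\delta)\cdot\dim(\varepsilon)\big)$.

(iii) Given $D\ge\dim(\varepsilon)$, a sample as in (ii), with $D$ in place of $\dim(\varepsilon)$, is found by solving an expected $O(\log n)$ programs of the form in Line 3 of Algorithm 1.

These are linear programs for the $\ell_1$ and $\ell_\infty$ norms, and second-order cone programs for $\ell_2$. The theorem covers all $\ell_z$ norms with $z\geq1$, and the Orlicz norms of convex M-estimators such as Huber's.

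## 6 Multiplicative Coresets

For multiplicative error, a part of the input that has little weight may still carry the whole loss of some query. We therefore need a leftover that is small for all queries at once. We obtain it by combining several samples through multiplicative reweighting, an idea used for linear programming in [Cla95] and for sample compression in [MY16].

Let $\lambda(t)=\max\{2,\log t\}$, and let $\lambda_k$ be its $k$-fold iterate.

**Theorem 6.1 (multiplicative coresets).** There are universal constants $c,C>0$ such that the following hold for every nonnegative loss and every $\varepsilon>0$. Put $D=\max\{1,\operatorname{rdim}(\varepsilon)\}$.

(i) $\operatorname{csize}(\varepsilon/2)\geq\frac12\operatorname{rdim}(\varepsilon)$.

(ii) For every integer $k\ge1$ with $k\varepsilon\le c$,
$$\operatorname{csize}(Ck\varepsilon)\le C\,D\,\lambda_k(D).$$

(iii) If $\operatorname{rdim}(t)\le At^{-p}$ for all $t\in(0,1]$, where $A\ge1$ and $p>0$, then $\operatorname{csize}(\varepsilon)=O_p(A\varepsilon^{-p})$ for $\varepsilon<1$.

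Taking $k=\max\{1,\log^*D\}$ in (ii) gives size $O(D)$. The construction uses only sampling and linear programs.

## 7 Applications

**From small inputs to all inputs.** Merge-and-reduce turns a halving step of error $\varepsilon$ into a summary of error $O(\varepsilon\log n)$. The dependence on $n$ can always be removed.

**Corollary 7.1.** (i) Suppose that the uniform distribution on every set of $2m$ points has an $\varepsilon$-sample of size $m$. Then $\operatorname{size}(3\varepsilon)=O(m)$.

(ii) Suppose that every weighted set of $2m$ points has an $\varepsilon$-coreset of size $m$. Then every input has an $O(k\varepsilon)$-coreset of size $O(m\lambda_k(m))$, for every $k\geq1$ with $4k\varepsilon\le c$.

Convexity of the error is needed here. Take $q_i=ne_i\in\mathbb R^n$, and measure the fraction of queries whose error exceeds $1/2$. Halving $2m$ points affects only a $2m/n$ fraction of the queries. Yet every summary of size $o(n)$ of the uniform distribution fails on almost all queries.

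**Subsets versus sketches.** In the next statement the encoder and decoder may depend on $P$ and $f$, and need not be efficient.

**Corollary 7.2.** Let $m\geq1$. Suppose that $\|\mathrm{Dec}(\mathrm{Enc}(w))-Qw\|\le\varepsilon$ for every distribution $w$.

(i) If $\mathrm{Enc}$ is a continuous map into $\mathbb R^m$, then $\operatorname{size}(3\varepsilon)=O(m)$.

(ii) If $\mathrm{Enc}$ maps into $\{0,1\}^m$, then $\operatorname{size}(12\varepsilon)=O(m)$.

For $f\ge0$ there is also a multiplicative version.

(iii) Suppose that for every $v\ge0$, the inputs with $w_i\in\{v_i,2v_i\}$ have $m$-bit encodings that answer all queries within a factor $1\pm\varepsilon$. Then $\operatorname{rdim}(16\varepsilon)=O(m)$, so Theorem 6.1 applies at scale $16\varepsilon$ with $D=O(m)$.

Part (i) includes all linear sketches. Its use of the Borsuk–Ulam theorem follows [DHM89].

**Coreset for $k$-SVD on the average query.** Here the points are the rows $a_i$ of a matrix, and $X$ is a finite list of $k$-dimensional linear subspaces. The loss is $\operatorname{dist}^2(a_i,x)$, and we assume $\operatorname{cost}(x)=\sum_i\operatorname{dist}^2(a_i,x)>0$. We seek $u\ge0$ with
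$$\frac1{|X|}\sum_{x\in X}\left(1-\frac{\sum_iu_i\operatorname{dist}^2(a_i,x)}{\operatorname{cost}(x)}\right)^2\le\varepsilon^2. \tag{1}$$

**Theorem 7.3.** Let $k\ge1$ and $\varepsilon\in(0,1/9]$. In the worst case over matrices and lists $X$, the sparsest $u$ that satisfies (1) has
$$\Theta\big(\min\{k/\varepsilon,\;k^2+\sqrt k/\varepsilon\}\big)$$
nonzero entries.

The upper bound combines the usual split of the rows into a head and a tail [CEM+15, MJTF20] with a $1/\varepsilon$ rate that is familiar from kernel thinning [CGS+25]. One of the two lower bounds adapts the construction for cut sketches in [ACK+16].

## 8 Conclusions and Future Work

Up to constants, a large independent set is the only obstruction to a small $\varepsilon$-sample, whatever the loss and the norm. For multiplicative coresets we proved this up to a factor $\log^*D$ in the error, and we do not know whether that factor is necessary.

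Our optimality is in the worst case over weightings; a particular input may have a smaller summary. Our algorithms are randomized and must evaluate the error norm. In particular, they do not settle the problem, recalled in [MJTF20], of computing $\varepsilon$-samples deterministically in time polynomial in the VC dimension.

## Appendix A: Sampling for Partial Concepts

A *partial concept* is a map $h$ from the points to $\{+,-,*\}$. A class of partial concepts *shatters* $I$ if every element of $\{+,-\}^I$ is the restriction of a member. Its VC dimension is the largest size of a shattered set. A *completion* of $h$ is a sign vector that agrees with $h$ wherever $h\ne*$.

The first lemma is the disambiguation argument of [AHHM21]. The second follows by the classical double sampling argument. We include both proofs because we need linear dependence on $D$.

**Lemma A.1.** Let $\mathcal H$ be a class on $N$ points with VC dimension at most $D$, where $1\le D\le N$. Some set of at most $2^{D\log^2(eN/D)}$ sign vectors contains a completion of every $h\in\mathcal H$.

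*Proof.* Let $\operatorname{sh}(\mathcal F)$ count the sets shattered by a class $\mathcal F$. A nonempty class shatters the empty set. Let $\mathcal F_{i,s}=\{h\in\mathcal F:h(i)=s\}$. Then
$$\operatorname{sh}(\mathcal F)\ge\operatorname{sh}(\mathcal F_{i,+})+\operatorname{sh}(\mathcal F_{i,-}).$$
Indeed, a set shattered by either subclass omits $i$, and if both shatter $I$ then $\mathcal F$ also shatters $I\cup\{i\}$.

Fix $h$. Start with $\mathcal F=\mathcal H$ and scan the points in order. At $i$, predict the sign $s$ that maximizes $\operatorname{sh}(\mathcal F_{i,s})$, with ties going to $+$. If $h(i)$ is the opposite sign, record a mistake, output $h(i)$, and replace $\mathcal F$ by $\mathcal F_{i,h(i)}$. Otherwise output $s$.

The output is a completion of $h$, and it is determined by the set of mistakes. Each mistake at least halves $\operatorname{sh}(\mathcal F)$. This number starts at most at $(eN/D)^D$ and stays positive, since $h\in\mathcal F$. So there are at most $k=D\log(eN/D)$ mistakes. If $k\le N$, the number of mistake sets is at most $(eN/k)^k\le(eN/D)^k$. If $k>N$, it is at most $2^N\le(eN/D)^k$. ∎

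**Lemma A.2.** Let $\mathcal H$ have VC dimension at most $D$, where $D\ge1$. Let $\rho$ be a distribution and $\delta\in(0,1)$. Draw $m\ge CD\delta^{-1}\log^2(2/\delta)$ independent points from $\rho$, for a large universal $C$. With probability at least $0.9$, every $h\in\mathcal H$ that equals $-$ on the whole sample has $\rho(h=+)<\delta$.

*Proof.* Draw a second sample of $m$ points. Suppose the conclusion fails for some $h$. By Chebyshev's inequality, with probability at least $1/2$, this $h$ equals $+$ at $\delta m/2$ or more positions of the second sample.

Condition on the $2m$ points, and swap the $j$th points of the two samples with probability $1/2$, independently for each $j$. This preserves their distribution. Repeated points do not increase the VC dimension, so Lemma A.1 applies to the $2m$ positions. A fixed sign vector with at least $\delta m/2$ plus signs has all of them in the second sample with probability at most $2^{-\delta m/2}$. Hence the failure probability is at most
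$$2\cdot2^{D\log^2(2em/D)-\delta m/2}\le0.1 .\qquad∎$$

## Appendix B: Proofs of Lemma 5.1 and Theorem 5.2

**Proof of Lemma 5.1.** Consider the functions $g(i)=\langle\theta,q_i\rangle-t$ with $\|\theta\|_*\le1$ and $t\in\mathbb R$. Each defines a partial concept that is $+$ where $g>\varepsilon$ and $-$ where $g<-\varepsilon$.

Suppose these concepts shatter $I$. Given a nonzero $y$ on $I$ with sum zero, choose $g$ whose concept matches the signs of the nonzero entries of $y$. Then
$$\|Qy\|\ge\langle\theta,Qy\rangle=\sum_iy_ig(i)>\varepsilon\|y\|_1 .$$
So $I$ is independent, and the class has VC dimension at most $D$.

The vector $w$ is feasible in Line 3 and has objective value at most $\eta\|w\|_1$. This proves the error bound. The constraints give the claims on support and total weight.

By first-order optimality, there is a subgradient $\theta$ of the norm at $Qw-Qu$ such that $u$ also minimizes the linear function
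$$u'\mapsto\sum_iu'_i\big(\eta\mathbf 1[i\notin S]-\langle\theta,q_i\rangle\big)$$
over the feasible set. Note that $\|\theta\|_*\le1$. Moving a little weight from $i\in L$ to $j\in S$ preserves feasibility. Therefore
$$\langle\theta,q_i\rangle\ge\langle\theta,q_j\rangle+\eta\qquad(i\in L,\ j\in S).$$
Take $t=\max_{j\in S}\langle\theta,q_j\rangle+\eta/2$. Since $\eta>2\varepsilon$, the resulting concept is $-$ on $S$ and $+$ on $L$. By Lemma A.2, $\rho(L)\le\delta/2$ with probability at least $0.9$. By the definition of $\rho$, this gives $|L|\le\delta\|w\|_0$ and $u(L)\le w(L)\le\delta\|w\|_1$. ∎

**Proof of Theorem 5.2.** (i) Let $w$ be uniform on an independent set $I$ of size $\dim(\varepsilon)$. A distribution $u$ on at most $\delta|I|/2$ points of $I$ has $\|w-u\|_1\ge2-\delta$. Hence $\|Qw-Qu\|>(2-\delta)\varepsilon$.

(ii), (iii) Put $m=m(1/4)$. We show by induction on $\|w\|_0$ that Algorithm 2 preserves total weight, uses at most $2m$ points of the support of $w$, and has error at most $3\eta\|w\|_1$.

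This is clear if it stops at Line 1. Otherwise, by Lemma 5.1, the recursive call receives at most a quarter of the points and a quarter of the weight. The vector $v$ has at most $3m$ nonzero entries, so Line 4 leaves at most $m+3m/4$. The errors of Lines 2, 3 and 4 add up to at most
$$(\eta+3\eta/4+\eta)\|w\|_1\le3\eta\|w\|_1 .$$
The recursion has depth $O(\log n)$, and each level solves $O(1)$ programs in expectation.

Now let $w$ be a distribution and take $\eta=(2+\delta/2)\varepsilon$. Compute $(u,S)=\mathrm{Shrink}(w,\delta/15)$ and return $u|_S+\mathrm{Summarize}(u|_{P\setminus S})$. The size is at most $m(\delta/15)+2m$. Since $\eta\le2.5\varepsilon$, the error is at most $\eta+3\eta\delta/15\le(2+\delta)\varepsilon$. ∎

## Appendix C: Proof of Theorem 6.1

Throughout, $f\ge0$ and $D\ge\max\{1,\operatorname{rdim}(\varepsilon)\}$. Products and quotients of vectors are taken coordinatewise. When working with an input $w$, we discard the points of weight zero and the queries with $(Qw)_x=0$. Every vector supported inside the support of $w$ is exact on those queries.

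**Lemma C.1 (one reduction).** There is a universal $C_0\ge1$ such that every $w$ with $N=\|w\|_0\ge C_0D$ has a $C_0\varepsilon$-coreset $u$ with $\|u\|_0\le N/20$ and $\sum_iu_i/w_i=N$.

*Proof.* Use the $\ell_\infty$ norm and the loss vectors $\tilde q_i=Nw_iq_i/Qw$, with corresponding map $\tilde Q$. Choose a universal $\alpha\in(0,1)$ such that $m(1/40)\le N/40$ when Algorithm 1 is run with a dimension bound $\alpha N\ge1$. Put $C_0=9/\alpha$ and $\varepsilon'=3\varepsilon/\alpha$.

We claim that the $\tilde q_i$ have dimension at most $\alpha N$ at scale $\varepsilon'$. Otherwise there is an $\varepsilon'$-independent set of size $2\ell$, where $\ell=\lceil\alpha N/3\rceil>D$. Split it into two halves.

One half $I$ satisfies $\|\tilde Qy\|_\infty>\varepsilon'\|y\|_1$ for *all* nonzero $y$ on $I$. For if each half supported a violating vector, some nontrivial linear combination of the two would have sum zero. Their supports are disjoint, so this combination would contradict independence.

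Thus for every nonzero $y$ on $I$ there is a query $x$ with
$$\Big|\sum_{i\in I}y_iw_if(i,x)\Big|>\frac{\varepsilon'\|y\|_1}{N}(Qw)_x\ge\varepsilon\frac{\|y\|_1}{\ell}\sum_{i\in I}w_if(i,x).$$
This contradicts $\ell>D$ and proves the claim.

Apply Lemma 5.1 to the uniform distribution, with $\delta=1/40$ and $\eta=3\varepsilon'=C_0\varepsilon$. If $\tilde u$ is the output, then $u_i=Nw_i\tilde u_i$ has the stated properties. ∎

In Lemmas C.2–C.4 we assume that $\varepsilon$ is below a sufficiently small universal constant.

**Lemma C.2 (total sensitivity).** For every $w$, the numbers $s_i=\max_xw_if(i,x)/(Qw)_x$ satisfy $\sum_is_i\le16D$.

*Proof.* Ignore points with $s_i=0$. Let $x_i$ attain the maximum for $i$, and scale these queries so that $(Qw)_{x_i}=1$. Put $v_i=w_i/s_i$, so that $v_if(i,x_i)=1$.

Include each $i$ in a set $J$ independently with probability $s_i/8$. The sum $\sum_{j\in J\setminus\{i\}}v_jf(j,x_i)$ has expectation at most $1/8$ and is independent of the event $i\in J$. Let $I$ consist of those $i\in J$ for which this sum is at most $1/4$. By Markov's inequality, $\mathbb E|I|\ge\sum_is_i/16$.

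Given a nonzero $y\in\mathbb R^I$, take $i$ with $|y_i|$ largest. Then
$$\Big|\sum_{j\in I}y_jv_jf(j,x_i)\Big|\ge\frac34|y_i|\ge\frac35\cdot\frac{\|y\|_1}{|I|}\sum_{j\in I}v_jf(j,x_i).$$
So $|I|\le D$ for every outcome. ∎

**Lemma C.3 (absorbing half of the points).** Put $\eta=120\varepsilon$. Let $\rho$ be any distribution with the same support as $w$. There are $z\in[0,1]^n$ and $u\ge0$, with $u$ supported on $O(D)$ points of the support of $w$, such that
$$|Q(zw)-Qu|\le\eta\,Qw\qquad\text{and}\qquad\rho(\{i:z_i=1\})\ge1/2 .$$

*Proof.* By rescaling points and queries we may assume that $w=\rho$ and that $Qw$ is the all-ones vector. For $\theta\in\mathbb R^X$ with $\|\theta\|_1\le1$, put
$$g(i)=\langle\theta,q_i\rangle,\qquad b(i)=\langle|\theta|,q_i\rangle .$$
Then $b\ge0$ and $\sum_i\rho_ib(i)\le1$. We associate three partial concepts with $\theta$.

*The first concept* $h_1$ is $+$ where $b\le4$ and $-$ where $b>40$. Suppose these concepts shatter a set $I$ of $N\ge C_0D$ points. Apply Lemma C.1 to the unit weights on $I$. Since $C_0\varepsilon\le1$, we get $v\ge0$ with
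$$\|v\|_0\le N/20,\qquad\|v\|_1=N,\qquad\sum_iv_ib(i)\le2\sum_{i\in I}b(i)\quad\text{for every }\theta .$$
The set $A=\{i:v_i\ge10\}$ has $v(A)\ge N/2$. Choose $\theta$ with $b>40$ on $A$ and $b\le4$ on $I\setminus A$. Then $\sum_iv_ib(i)$ is at least $10b(A)$ and at least $20N$, so it is at least $5b(A)+10N$. But it is also at most $2b(A)+8N$, a contradiction. So this class has VC dimension below $C_0D$.

*The second concept* $h_2$ is $+$ where $b\le40$ and $g\ge\eta$, and is $-$ where $b\le40$ and $g\le0$. Suppose these concepts shatter a set $I$ with $|I|>D$. By Definition 4.2 with unit weights, there is a nonzero $y$ on $I$ with
$$|Qy|\le\varepsilon\frac{\|y\|_1}{|I|}\sum_{i\in I}q_i .$$
Fix a sign pattern on $I$ that agrees with the nonzero entries of $y$. Let $\theta$ realize it, and let $\theta'$ realize the opposite pattern. Then
$$\eta\|y\|_1\le\langle\theta-\theta',Qy\rangle\le\varepsilon\frac{\|y\|_1}{|I|}\sum_{i\in I}\big(b(i)+b'(i)\big)\le80\varepsilon\|y\|_1 ,$$
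a contradiction. So this class has VC dimension at most $D$.

*The third concept* $h$ is $+$ where both $h_1$ and $h_2$ are $+$, and is $-$ where at least one is $-$. The coordinatewise minimum of completions of $h_1$ and $h_2$ is a completion of $h$. By Lemma A.1, if the concepts $h$ shatter $N\ge C_0D$ points, then
$$N\le2C_0D\log^2\big(eN/(C_0D)\big).$$
So they have VC dimension $O(D)$.

By Lemma A.2 there is a set $S$ of $O(D)$ points such that $\rho(h=+)<1/4$ whenever $h$ is $-$ on $S$. Observe that $g(i)\le0$ implies $h(i)=-$, whatever the value of $b(i)$. Also, $\rho(b>4)\le1/4$ by Markov's inequality. Hence, for every $\theta$,
$$g\le0\text{ on }S\quad\Longrightarrow\quad\rho(g\ge\eta)\le1/2. \tag{2}$$

Finally, minimize
$$\|Q(z\rho)-Qu\|_\infty+\eta\sum_i\rho_i(1-z_i)$$
over $z\in[0,1]^n$ and $u\ge0$ supported on $S$. This is a feasible linear program that is bounded below, so the minimum is attained. The choice $z=0$, $u=0$ has value $\eta$, which gives the error bound.

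Let $\theta$ be the subgradient of the norm given by first-order optimality. Increasing $u_j$ is feasible for $j\in S$, so $g(j)\le0$. Increasing $z_i$ is feasible when $z_i<1$, so $g(i)\ge\eta$ for such $i$. Now apply (2). ∎

**Lemma C.4 (one round).** Every $w$ with at most $N$ points has an $O(\varepsilon)$-coreset of size $O(D\min\{\lambda(D),\lambda(N/D)\})$.

*Proof.* Discard points whose loss is always zero. Start with a distribution $\rho_0$ with the same support as $w$, and apply Lemma C.3 for $T$ steps. After each step, halve the probability of every point with $z_i=1$, and renormalize.

Before renormalization, the total probability is at most $3/4$. Let $B$ be the set of points that had $z_i=1$ in fewer than $T/4$ steps. Then $\rho_0(B)2^{-T/4}\le(3/4)^T$, so $\rho_0(B)\le0.9^T$.

Let $\bar z$ and $\bar u$ be the averages of the $T$ outputs. Then $\bar z_i\ge1/4$ outside $B$, and
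$$\|\bar u\|_0=O(DT),\qquad|Q(\bar zw)-Q\bar u|\le\eta\,Qw. \tag{3}$$
There are two ways to ensure that $Q(\bar zw)\ge Qw/8$.

- Take $\rho_0$ proportional to the sensitivities and $T=O(\lambda(D))$. By Lemma C.2, $\sum_{i\in B}s_i\le1/2$. So the points outside $B$ carry at least half of the loss of every query.
- Take $\rho_0$ uniform and $T=O(\lambda(N/D))$, so that $|B|\le D$. For $i\in B$, add $(1-\bar z_i)w_i$ to $\bar u_i$ and set $\bar z_i=1$. This preserves (3).

Use the option with smaller $T$. Let $m\geq C_0D$ be the resulting bound on $\|\bar u\|_0$; it is $O(D\min\{\lambda(D),\lambda(N/D)\})$. The leftover $r=(1-\bar z)w$ satisfies $Qr\le\frac78Qw$.

Define $E_0=1$ and $E_{t+1}=\eta+2C_0\varepsilon+\frac78E_t$. For small $\varepsilon$, all $E_t\le1$. We show by induction that every input with at most $N$ points has an $E_t$-coreset of size at most $m$. For $t=0$ take the zero vector.

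For the inductive step, let $r'$ be an $E_t$-coreset of $r$, and put $v=\bar u+r'$. Then $\|v\|_0\le2m$ and
$$|Qv-Qw|\le(\eta+\tfrac78E_t)\,Qw\le Qw .$$
If $\|v\|_0>m$, apply Lemma C.1 to $v$. This adds an error of at most $C_0\varepsilon\,Qv\le2C_0\varepsilon\,Qw$, which completes the induction. For $t=O(\log(1/\varepsilon))$ we have $E_t=O(\varepsilon)$. ∎

**Proof of Theorem 6.1.** (i) Let $I$ and $v$ be as in Definition 4.2, and let $u$ be supported on at most half of $I$. The vector $y=1-u/v$ has $\|y\|_1\ge|I|/2$. So some query has relative error above $\varepsilon/2$.

(ii) Apply Lemma C.4 $k$ times, and let $C_1$ be the constant in its size bound. Choose $C_2\ge2$ with $C_2\ge C_1(1+\log C_2)$. The first round leaves at most $C_2D\lambda(D)$ points. A round that starts with at most $C_2Dt$ points, where $t\ge2$, leaves at most
$$C_1D\lambda(C_2t)\le C_2D\lambda(t).$$
So at most $C_2D\lambda_k(D)$ points remain. The relative error is at most $(1+O(\varepsilon))^k-1=O(k\varepsilon)$.

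(iii) When $N\ge C_0A$ points remain, apply Lemma C.1 at scale $t=(C_0A/N)^{1/p}$, with $D=N/C_0$. Stop when at most $m$ points remain, where $m\geq C_0A$. The size drops by a factor of at least $20$ in each step, so the errors $C_0t$ sum to $O_p((A/m)^{1/p})$. A suitable $m=O_p(A\varepsilon^{-p})$ makes this sum at most $\varepsilon/2$. The combined error is then at most $e^{\varepsilon/2}-1\le\varepsilon$. ∎

## Appendix D: Proofs of Corollaries 7.1 and 7.2

**Proof of Corollary 7.1.** (i) By the proof of Theorem 5.2(i) with $\delta=1$, no set of $2m$ points is $\varepsilon$-independent. So $\dim(\varepsilon)<2m$, and Theorem 5.2(ii) applies.

(ii) Given $N\ge2m$ points with weights $v$, form $\lfloor N/(2m)\rfloor$ disjoint groups of $2m$ points and halve each. This gives an $\varepsilon$-coreset $u$ that omits at least $N/4$ points. The vector $y=1-u/v$ violates Definition 4.2 at scale $4\varepsilon$. So $\operatorname{rdim}(4\varepsilon)<2m$, and Theorem 6.1 applies. ∎

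**Proof of Corollary 7.2.** (i) Let $|I|=m+2$. The vectors $y\in\mathbb R^I$ with sum zero and $\|y\|_1=2$ form an $m$-dimensional sphere. Their positive and negative parts $y^+,y^-$ are distributions. By the Borsuk–Ulam theorem, $\mathrm{Enc}(y^+)=\mathrm{Enc}(y^-)$ for some $y$. Then $\|Qy\|\le2\varepsilon=\varepsilon\|y\|_1$. So $\dim(\varepsilon)\le m+1$, and Theorem 5.2 applies.

For the other parts we use the Gilbert–Varshamov bound: there are $2^{\Omega(N)}$ binary words of length $N$ with pairwise Hamming distance at least $N/4$.

(ii) Form $N=\lfloor\dim(4\varepsilon)/2\rfloor$ disjoint pairs in a $4\varepsilon$-independent set. Each word selects one point from each pair; take the uniform distribution on the selected points. Two such distributions are at $\ell_1$ distance at least $1/2$, so their total loss vectors are more than $2\varepsilon$ apart. They need distinct encodings. So $\dim(4\varepsilon)=O(m)$, and Theorem 5.2 applies.

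(iii) Let $I$ be relatively $16\varepsilon$-independent with weights $v$. Map a word $z\in\{0,1\}^I$ to the input $(1+z)v$. Two inputs with the same encoding differ by at most $4\varepsilon\,Qv$ on every query. Two words at distance at least $|I|/4$ give inputs that differ by more than this on some query. So $|I|=O(m)$. ∎

## Appendix E: Proof of Theorem 7.3

We use the norm $\|e\|=(\frac1{|X|}\sum_xe_x^2)^{1/2}$.

**Lemma E.1.** Suppose $q_i=p_i+(\langle\phi_i,\psi_x\rangle)_{x\in X}$, where the $p_i$ span a space of dimension at most $d$, $\|\phi_i\|_2\le\Gamma$ and $\|\psi_x\|_2\le1$. Then $\dim(\varepsilon)\le2d+2+4\Gamma/\varepsilon$.

*Proof.* Take an independent set of $N>2d+2$ points. The $|X|\times N$ matrix $Z=(\langle\phi_i,\psi_x\rangle/\sqrt{|X|})$ is a product of matrices of Frobenius norms at most $1$ and $\Gamma\sqrt N$. So its singular values sum to at most $\Gamma\sqrt N$. Those after the first $\lfloor N/2\rfloor$ are therefore at most $2\Gamma/\sqrt N$.

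Consider the $y\in[-1,1]^N$ that are orthogonal to the first $\lfloor N/2\rfloor$ right singular vectors and satisfy $\sum_iy_i=0$ and $\sum_iy_ip_i=0$. A vertex of this polytope has at least $N/2-d-1$ entries equal to $\pm1$. It satisfies $\|Qy\|=\|Zy\|_2\le2\Gamma$. Independence gives $\varepsilon(N/2-d-1)<2\Gamma$. ∎

**Upper bound.** Write $a_i=V\Sigma h_i+r_i$, where $V\Sigma h_i$ is the $i$th row of the rank-$k$ truncated SVD, with zero singular values omitted. Then $\sum_ih_ih_i^T$ is an identity matrix of order at most $k$, and $\sum_ih_ir_i^T=0$. Also, $\tau=\sum_i\|r_i\|_2^2\le\operatorname{cost}(x)$ for every query.

Let $\Pi$ be the projection onto $x$, and put $B=(I-\Pi)V\Sigma$. Then
$$\operatorname{dist}^2(a_i,x)=\langle h_ih_i^T,B^TB\rangle+2\langle r_ih_i^T,B\rangle+\|r_i\|_2^2-\langle r_ir_i^T,\Pi\rangle .$$
Summing over $i$ shows that $\|B\|_F^2\le\operatorname{cost}(x)$. We have $\operatorname{dist}^2(a_i,x)/\operatorname{cost}(x)=\langle\phi_i,\psi_x\rangle$ for
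$$\phi_i=2\Big(h_ih_i^T,\ \frac{2r_ih_i^T}{\sqrt\tau},\ \frac{\|r_i\|_2^2}\tau,\ \frac{\sqrt k\,r_ir_i^T}\tau\Big),\qquad\psi_x=\frac{\big(B^TB,\ \sqrt\tau B,\ \tau,\ -\tau\Pi/\sqrt k\big)}{2\operatorname{cost}(x)} .$$
If $\tau=0$, omit the last three blocks. Each block of $\psi_x$ has norm at most $1/2$, so $\|\psi_x\|_2\le1$. Summed over $i$, the norms of the four blocks of $\phi_i$ are at most $2k$, $4\sqrt k$, $2$ and $2\sqrt k$. The second bound uses the Cauchy–Schwarz inequality.

For a positive distribution $w$, put $q_i=(\langle\phi_i,\psi_x\rangle/w_i)_{x\in X}$. If $u$ is an $\varepsilon$-sample of $w$, then $u/w$ satisfies (1). We choose $w$ in two ways.

- Take $w_i$ proportional to $\|\phi_i\|_2+1/n$. Lemma E.1 applies with $d=0$ and $\Gamma=O(k)$.
- Put the contribution of the first block into $p_i$. Take $w_i$ proportional to $1/n$ plus the norm of the other three blocks. Lemma E.1 applies with $d=k^2$ and $\Gamma=O(\sqrt k)$.

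Theorem 5.2 gives sizes $O(k/\varepsilon)$ and $O(k^2+\sqrt k/\varepsilon)$, respectively.

**Lower bound.** In both constructions, suppose $u$ keeps at most half of the rows, and put $y=1-u$. At least half of the entries of $y$ equal $1$.

First let $k\ge2$ and $t=\min\{k+1,\lfloor1/(3\varepsilon)\rfloor\}\ge3$. In $\mathbb R^{k+1}$, form $\lfloor(k+1)/t\rfloor$ disjoint groups of $t$ coordinates. Each group contributes the $M=\binom t2$ rows $e_i+e_j$. The queries are the hyperplanes whose normal is a sign vector $\sigma$ on one group and zero elsewhere.

Up to a common factor, the rows of that group have losses $2+2\sigma_i\sigma_j$, and the other rows have loss zero. The total lies in $(0,4M]$. The functions $\sigma_i\sigma_j$ are orthonormal and orthogonal to constants. So the mean squared relative error on a group is at least $4\sum y_{ij}^2/(4M)^2$. The average over the groups is at least
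$$\frac1{8M}\ge\frac1{4t^2}>\varepsilon^2 .$$
Thus $\Omega(kt)=\Omega(\min\{k^2,k/\varepsilon\})$ rows are needed.

Next let $N=\lfloor\sqrt k/(2\varepsilon)\rfloor$. If $N\le k$, then $k\ge2$ and the first bound is already $\Omega(\sqrt k/\varepsilon)$. Otherwise take the rows $e_1,\dots,e_N$, and let the queries be all $k$-dimensional coordinate subspaces. The relative error is the mean of $y$ over the $N-k$ rows outside the subspace. Writing $\bar y$ and $\operatorname{Var}(y)$ for the mean and variance of the entries of $y$, its second moment is
$$\bar y^2+\frac{k\operatorname{Var}(y)}{(N-k)(N-1)}\ge\frac k{N^2}\cdot\frac{\|y\|_2^2}N\ge\frac k{2N^2}>\varepsilon^2 .$$
Thus $\Omega(\sqrt k/\varepsilon)$ rows are needed. The larger of the two lower bounds is $\Omega(\min\{k/\varepsilon,\;k^2+\sqrt k/\varepsilon\})$. ∎
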